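\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\EXP}[1]{\mathbf{E}\left\{#1\right\}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Signature coding for the OR channel\\with drifting clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error identification of at most $M$ simultaneously
active users out of $T$ on the OR channel, for large $M$ and
$T\ge M^2$. With synchronous or arbitrarily shifted code words the
minimum code length is $M^{2+o(1)}\log T$. We prove that this
quadratic law fails under every fixed positive bound $\delta$ on
worst-case clock drift: the length lies between $M^{\alpha}\log T$
and $M^{\beta}\log T$, where $2<\alpha\le\beta<\infty$. Both
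exponents are $2+(\log(1/\delta))^{-1+o(1)}$ as $\delta\to0$, and
both have order $\log\delta/\log\log\delta$ as $\delta\to\infty$.
If the timing error beyond a constant frequency offset is also
bounded by a concave function of the elapsed time, then the
quadratic law holds if and only if this function is sublinear.
\end{abstract}

\section{Introduction}

The multiple access OR channel goes back to Cohen, Heller and
Viterbi \cite{CHV}. It describes on/off keying with a receiver that
can only tell whether somebody is on. If user $i$ emits the binary
waveform $x_i(t)$, then the receiver observes
\[
y(t)=x_1(t)\vee x_2(t)\vee\dots\vee x_T(t).
\]
In \emph{signature coding} each of the $T$ users owns one code word
of length $n$, and at most $M$ users are active at a time. The
receiver has to find out, without error,
\begin{itemize}
\item who has transmitted (identification), and
\item when the transmissions began (synchronization).
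\end{itemize}

If all active users start together, then the minimum length is
quadratic in $M$, up to a factor $\log M$. Gy\H{o}ri \cite{Gyori}
studied what happens when they do not, and found that the random
coding bound is asymptotically unchanged. This suggests that the
lack of a common clock costs nothing.

However, independent clocks differ in more than their starting
points. Their rates differ, and vary in time. The usual assumption
in distributed computing \cite{Lamport} is only that the rate stays
close to its nominal value, say within a factor $1+\delta$. Let
$n_\delta(T,M)$ be the minimum length of a signature code that works
for all such clocks. Two questions arise. Is the length still
polynomial in $M$ and logarithmic in $T$? If so, is it still
quadratic in $M$? The union bound over the timings of the
interfering words gives no direct answer, since a word now has
exponentially many timings instead of about $n$.

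We show that the answers are yes and no, respectively. For every
fixed $\delta>0$, all large $M$ and all $T\ge M^2$,
\[
M^{\alpha(\delta)}\log T\le n_\delta(T,M)\le M^{\beta(\delta)}\log T
\]
with $\alpha(\delta)>2$ and $\beta(\delta)<\infty$. Thus an
arbitrarily small drift costs a power of $M$ compared with the best
synchronous code. The two exponents have the same order for large
$\delta$. For small $\delta$ their excesses over $2$ agree up to a
factor of order $\log\log(1/\delta)$ (Theorem \ref{thm:drift}).

We also determine how much asynchrony the exponent $2$ tolerates. It
survives unknown starting times, unknown constant frequency offsets
in a bounded range, and any additional timing error that grows
sublinearly with time. It does not survive linear growth (Theorem
\ref{thm:wander}).

Throughout, $\log$ denotes the logarithm to base $2$.

\section{Synchronous access}

Let $n_{\text{syn}}(T,M)$ be the minimum length of a code in which
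the Boolean sum of at most $M$ aligned code words determines these
words. Kautz and Singleton \cite{KS} introduced such codes together
with the \emph{Zero False Drop} (ZFD) codes of order $M$, in which
no word is covered by the sum of $M$ others. A ZFD code of order $M$
is a signature code for $M$ users, and a signature code for $M$
users is ZFD of order $M-1$.

The following bounds are due to D'yachkov and Rykov
\cite{DR82,DR83}. See also Erd\H{o}s, Frankl and F\"uredi \cite{EFF}
for the upper bound, and Ruszink\'o \cite{Ruszinko}, F\"uredi
\cite{Furedi}, and Alon and Asodi \cite{AA} for the lower bound.

\begin{theorem}[D'yachkov and Rykov]\label{thm:syn}
There are absolute constants $c,C>0$ such that for $M\ge2$ and
$T\ge M^2$
\[
c\,\frac{M^2}{\log M}\log T\le n_{\text{\upshape syn}}(T,M)\le CM^2\log T.
\]
\end{theorem}

For fixed $M$ and $T\to\infty$, Gy\H{o}ri \cite{Gyori} obtained the
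length $(1+o(1))\,\ee\ln2\,(M+1)^2\log T$ when a word is tested
against $M$ arbitrarily shifted words. De Marco and Kowalski
\cite{DK} construct in polynomial time codes of effective length
$O(M^2\log T)$ that tolerate shifts and a constant fraction of bit
flips, without knowing $M$. For the related collision channel,
Massey and Mathys \cite{MM} and Zhang, Shum and Wong \cite{ZSW} also
treat shifts by fractions of a slot. In all these works the clocks
run at exactly the same rate.

Zero-error coding with unequal and varying clock rates was studied
for a single sender by Yeung, Cai, Ho and Wagner \cite{YCHW} and by
Shaviv, \"Ozg\"ur and Arbabian \cite{SOA}. We are not aware of
earlier bounds for signature codes under drift.

\section{Asynchronous access with drift}\label{sec:drift}

Fix $\delta>0$ and put $\rho=1+\delta$. A \emph{$\delta$-clock} is a
map $\varphi:\mathbb{R}\to\mathbb{R}$, from the time of a user to
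the time of the receiver, such that
\[
\rho^{-1}(t-s)\le\varphi(t)-\varphi(s)\le\rho\,(t-s)\qquad(s<t).
\]
We identify the code word of user $i$ with its support
$A_i\subseteq\{0,\dots,n-1\}$. For a set $A$ of integers, the
intervals $[x,x+1)$ with $x\in A$ are its \emph{pulses}, and
$\overline{A}$ is their union.

A \emph{transmission} is a pair $(i,\varphi)$ of a user and a clock.
It is active during $\varphi([0,n))$. A \emph{schedule} is a finite
set of transmissions such that at each instant at most $M$ of them
are active, and these belong to different users. Its \emph{output}
is the union $Y$ of the sets $\varphi(\overline{A_i})$.

\begin{definition}
A code is a \emph{signature code} if any two schedules with the same
output involve the same set of users. The minimum length of such a
code is $n_\delta(T,M)$.
\end{definition}

\begin{definition}
A code is \emph{ZFD with accuracy $\varepsilon$} if the following
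holds for every schedule. Whenever
$\varphi(\overline{A_i})\subseteq Y$ for a user $i$ and a clock
$\varphi$, the schedule contains a transmission $(i,\psi)$ with
$|\varphi(0)-\psi(0)|\le\varepsilon n$.
\end{definition}

A ZFD code is a signature code, and it allows sliding window
detection without memory. The receiver reports user $i$ at time
$\varphi(0)$ whenever $\varphi(\overline{A_i})\subseteq Y$. Every
transmission is reported, and every report is within
$\varepsilon n$ of a true start of the same user. Our lower bounds
hold for all signature codes, and our upper bounds are attained by
ZFD codes.

\begin{theorem}\label{thm:drift}
For every $\delta>0$ there are exponents
$2<\alpha(\delta)\le\beta(\delta)<\infty$ such that for
$M\ge M_0(\delta)$ and $T\ge M^2$
\[
M^{\alpha(\delta)}\log T\le n_\delta(T,M)\le M^{\beta(\delta)}\log T.
\]
With $L=\log(1/\delta)$, they can be chosen so that
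\begin{align*}
\alpha(\delta)&=2+\frac1{11L}&&(\delta\le2^{-11}),\\
\beta(\delta)&=2+(4+o(1))\frac{\log L}{L}&&(\delta\to0),\\
\alpha(\delta),\,\beta(\delta)&=\Theta\left(\frac{\log\delta}{\log\log\delta}\right)
&&(\delta\to\infty).
\end{align*}
For every $\varepsilon\in(0,1)$ and $M\ge M_0(\delta,\varepsilon)$
the upper bound is attained by a ZFD code with accuracy
$\varepsilon$.
\end{theorem}

Lemmas \ref{lem:type}--\ref{lem:tree} serve the lower bound, and
Lemmas \ref{lem:match}--\ref{lem:comb} serve the upper bound.

The synchronous lower bounds \cite{EFF,Ruszinko,Furedi,AA} cut a
code word into about $M$ pieces and observe that one of the pieces
must belong to this word alone. We follow this scheme. Under drift,
however, a piece can be imitated by any set whose gaps have
approximately the same lengths. We shall cut an arbitrary sparse
word into pieces whose approximate gap sequences are so repetitive
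that they carry far less than one bit per pulse.

For an integer $g\ge0$ define its \emph{letter} by $\ell(0)=0$ and
$\ell(g)=1+\lfloor\log_\rho g\rfloor$ for $g\ge1$. The \emph{gaps}
of a nonempty set of integers $X=\{x_1<\dots<x_s\}$ are the numbers
$x_{j+1}-x_j-1$. The \emph{type} of $X$ is the word formed by the
letters of its $s-1$ gaps. The type of a singleton is the empty
word.

\begin{lemma}\label{lem:type}
If $X$ and $X'$ have the same type, then
$\varphi(\overline{X'})=\overline{X}$ for some $\delta$-clock
$\varphi$.
\end{lemma}

\begin{proof}
Map the pulses of $X'$ in order onto the pulses of $X$ with slope
$1$. Interpolate linearly between them, and use slope $1$ on the two
remaining half-lines. Corresponding gaps are either both zero, or
their ratio lies between $1/\rho$ and $\rho$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $M,B\ge2$ be integers, $h=\lfloor M/2\rfloor$ and
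$m=\lceil B/h\rceil$. Let $\mathcal{W}$ be a set of words with
\begin{equation}\label{eq:few}
\ee\,|\mathcal{W}|\,(2+\log_\rho B)\le M^{1/4}.
\end{equation}
Suppose that every subset of $\{0,\dots,B-1\}$ with at most $m$
elements can be partitioned into at most $h$ sets whose types lie in
$\mathcal{W}$. Then for $T\ge M^2$
\[
n_\delta(T,M)\ge\frac{B\log T}{2\log M}.
\]
\end{lemma}

\begin{proof}
Take a signature code of length $n$. We use only the following
property.
\begin{itemize}
\item[($*$)] No set $\overline{A_i}$ is covered by at most $M-1$
transmissions of distinct users other than $i$.
\end{itemize}
If ($*$) failed, then adding a transmission of user $i$ with the
identity clock would not change the output.

Start with $U=\emptyset$. As long as some code word has more than
$n/h$ elements outside $U$, call its user \emph{heavy} and add the
word to $U$. This produces at most $h-1$ heavy users. The others are
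\emph{light}, and each of them satisfies $|A_i\setminus U|\le n/h$.

For a light user $i$ we cut $A_i\setminus U$ as follows. Divide
$\{0,\dots,n-1\}$ into $\lceil n/B\rceil$ intervals of length at
most $B$. In each interval, divide the elements of $A_i\setminus U$
into consecutive \emph{segments} of $m$ elements, the last one
possibly smaller. The number of segments is at most
\[
\left\lceil\frac nB\right\rceil+\frac n{hm}\le
2\left\lceil\frac nB\right\rceil=:S.
\]
Types are invariant under translation, so each segment can be
partitioned into at most $h$ parts with types in $\mathcal{W}$. Let
the $j^{\text{th}}$ \emph{piece} of user $i$ be the union of the
$j^{\text{th}}$ parts of the segments, and discard empty pieces.

We bound the number $K$ of different types among the pieces of all
light users. Each such type has the form
\[
W_0\,z_1\,W_1\cdots z_r\,W_r,\qquad r<S,\quad W_j\in\mathcal{W},
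\]
where $z_j=\ell(g_j)\le1+\log_\rho(g_j+1)$ and
$\sum_j(g_j+1)\le n$. Extend the list of the numbers $g_j+1$ by ones
to $S$ terms. Their sum is at most $n+S\le SB$, so concavity of the
logarithm gives
\[
z_1+\dots+z_r\le V:=\lfloor S(1+\log_\rho B)\rfloor.
\]
Hence the number of possible sequences $(z_1,\dots,z_r)$ is at most
\[
\sum_{r<S}\binom{V+r}{r}\le\sum_{r\le S}\binom{V+S}{r}
\le\bigl(\ee(2+\log_\rho B)\bigr)^S.
\]
Multiplying by $|\mathcal{W}|^S$ and using (\ref{eq:few}), we get
$K\le M^{S/4}$.

Call a type \emph{rare} if at most $h$ light users have a piece of
this type. Suppose that a light user $i$ has no piece of rare type.
Then the type of each of its at most $h$ pieces occurs at $h$ or
more other light users. So we can assign distinct light users other
than $i$ to these pieces, each having a piece of the required type.
By Lemma \ref{lem:type} they cover the pulses of $A_i\setminus U$
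with suitable clocks. The heavy users cover $\overline{U}$ with the
identity clock. Altogether at most $2h-1\le M-1$ users cover
$\overline{A_i}$, contrary to ($*$).

Thus every light user has a piece of rare type. It follows that
$T-h+1\le hK$, and so $T\le MK$. Therefore
$\sqrt T\le T/M\le M^{S/4}$, that is,
\[
\left\lceil\frac nB\right\rceil\ge\frac{\log T}{\log M}\ge2.
\]
The lemma follows, since $x\ge\lceil x\rceil/2$ for $x\ge1$.
\end{proof}

Partitioning into singletons allows $B=h^2$, which is the quadratic
bound. To go further we need large sets of few types inside an
arbitrary set. The next lemma finds them by the doubling argument of
Szemer\'edi's cube lemma \cite{Szemeredi}. Since the gaps have to
agree only approximately, the sets we obtain have polynomial size.

Let $W()$ be the empty word, and define
\[
W(z_1,\dots,z_j)=W(z_1,\dots,z_{j-1})\,z_j\,W(z_1,\dots,z_{j-1}).
\]
A set of type $W(z_1,\dots,z_j)$ has $2^j$ elements.

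\begin{lemma}\label{lem:cube}
Let $B\ge2$ and $d\ge1$ be integers, and put
\[
Z=1+\lfloor\log_\rho B\rfloor,\qquad F=\bigl(\ee(Z+d)/d\bigr)^d.
\]
Every $X\subseteq\{0,\dots,B-1\}$ with $|X|\ge6^dF$ contains a set
of type $W(z_1,\dots,z_d)$ with $0\le z_1\le\dots\le z_d\le Z$.
There are at most $F$ such types.
\end{lemma}

\begin{proof}
The number of types is $\binom{Z+d}{d}\le F$. Put $\eta=Z/(Z+d)$ and
$z_0=0$. Since $\eta^Z\ge\ee^{-d}$, we have
\begin{equation}\label{eq:eta}
(1-\eta)^d\eta^Z\ge1/F.
\end{equation}
For $j=0,\dots,d$ we find letters $z_0\le z_1\le\dots\le z_j\le Z$
and at least
\[
N_j=|X|\,6^{-j}(1-\eta)^j\eta^{z_j}
\]
subsets of $X$ of type $W(z_1,\dots,z_j)$, each lying entirely to
the left of the next one. By (\ref{eq:eta}) we have
$N_j\ge6^{d-j}$, so the case $j=d$ proves the lemma.

For $j=0$ take the singletons. Given the sets for some $j<d$, group
them into consecutive triples. As $N_j\ge6$, there are at least
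$N_j/6$ triples. In each triple join the first set to the third, and
drop the middle one. The new gap contains the middle set, so it is
longer than each gap of that set. Its letter is therefore $z_j+u$
for some $u\ge0$, and it is at most $Z$.

Since $\sum_{u\ge0}(1-\eta)\eta^u=1$, some value $u$ occurs in at
least a fraction $(1-\eta)\eta^u$ of the triples. Keep these, and
put $z_{j+1}=z_j+u$. We obtain at least $N_{j+1}$ sets of type
$W(z_1,\dots,z_{j+1})$, ordered as required.
\end{proof}

For large drift we use instead the regularization of trees familiar
from \cite{Bourgain}.

\begin{lemma}\label{lem:tree}
Let $\rho\ge2$ and $k\ge1$ be integers, and let
$\Lambda=4(1+\log\rho)$. There is a set $\mathcal{W}$ of at most
$\Lambda^k$ words such that every subset of $\{0,\dots,\rho^k-1\}$
can be partitioned into at most $1+\Lambda^kk\ln\rho$ sets with
types in $\mathcal{W}$.
\end{lemma}

\begin{proof}
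The intervals $[u\rho^j,(u+1)\rho^j)$, $u\in\mathbb{Z}$, are the
\emph{nodes} of level $j$. For $j\ge1$ each has $\rho$ children of
level $j-1$. A node is \emph{occupied} by a set if it meets the set.
Call a nonempty set \emph{regular} if there are powers of two
$D_1,\dots,D_k\in[1,\rho]$ such that, for $1\le j\le k$, every
occupied node of level $j$ has exactly $D_j$ occupied children, no
two of them adjacent.

Consider two consecutive elements of a regular set whose smallest
common node has level $j$. Their gap is at least $\rho^{j-1}$ and
less than $\rho^j$, so its letter is $j$. Thus $D_1,\dots,D_k$
determine the type. The set $\mathcal{W}$ of the types of regular
sets has at most $(1+\log\rho)^k$ elements.

Every nonempty $X$ has a regular subset with at least
$|X|/\Lambda^k$ elements. To see this, treat $j=1,\dots,k$ in turn.
Before step $j$ all occupied nodes of level $j-1$ contain equally
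many points. First keep only those with even $u$ or those with odd
$u$, whichever are more. Next classify the occupied nodes of level
$j$ by the largest power of two not exceeding their number of
occupied children, and keep the class with the most points. Let
$D_j$ be its power of two. Finally keep exactly $D_j$ occupied
children in each of these nodes. The three operations lose factors
of at most $2$, $1+\log\rho$ and $2$, and they preserve the
structure of the lower levels.

Remove such regular subsets repeatedly. After $r$ removals at most
$\rho^k\ee^{-r/\Lambda^k}$ points remain, which is less than one if
$r>\Lambda^kk\ln\rho$.
\end{proof}

We turn to the construction. A clock with small drift is nearly
rigid on a limited range of scales, wherever this range is placed.
We therefore design short patterns that overlap little, and
substitute independent patterns into the pulses of one another. Words
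with structure at several scales are also used against deletions, by
Bukh, Guruswami and H{\aa}stad \cite{BGH}.

Put $\kappa=\rho^2$ and $G=\lceil\kappa\rceil+1$. A \emph{warp} is a
map $\theta:\mathbb{R}\to\mathbb{R}$ whose difference quotients lie
in $[1/\kappa,\kappa]$. If $\varphi$ and $\psi$ are $\delta$-clocks,
then $\varphi^{-1}\circ\psi$ is a warp. An ordered pair $(I,J)$ of
half-open intervals \emph{touches} under $\theta$ if
$I\cap\theta(J)\ne\emptyset$.

\begin{lemma}\label{lem:match}
Let $\mathcal{I}$ and $\mathcal{J}$ be families of half-open
intervals of a common length $u$. Suppose that within each family
the left ends are at least $Gu$ apart. Then under any warp the
touching pairs in $\mathcal{I}\times\mathcal{J}$ form an
order-preserving matching.
\end{lemma}

\begin{proof}
Points in different members of a family are more than
$(G-1)u\ge\kappa u$ apart. The intervals $\theta(J)$ and
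$\theta^{-1}(I)$ have length at most $\kappa u$, so each meets at
most one member of the other family. The order is preserved because
$\theta$ is increasing.
\end{proof}

Let $R,w\ge2$ be integers. A \emph{pattern} is a set of $w$
multiples of $G$ in $\{0,\dots,R-1\}$. Given a class $\mathcal{K}$
of warps, let $\ov(P,P')$ be the maximum, over
$\theta\in\mathcal{K}$, of the number of touching pairs $(I,J)$ with
$I$ a pulse of $P$ and $J$ a pulse of $P'$.

\begin{definition}
Let $a,b\ge1$. A random pattern $P'$ is an
\emph{$(R,w,a,b)$-ensemble} for $\mathcal{K}$ if
\begin{equation}\label{eq:ens}
\EXP{2^{\ov(P,P')/a}}\le2^b
\end{equation}
for every fixed pattern $P$ that is a possible value of $P'$.
\end{definition}

We call a warp $\theta$ \emph{tame} if all its rescalings
\[
t\mapsto R^{-j}\bigl(\theta(y+R^jt)-x\bigr)\qquad
(x,y\in\mathbb{R},\ j=0,1,\dots)
\]
belong to $\mathcal{K}$. Rescalings of warps are warps. So if
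$\mathcal{K}$ contains all warps, then every warp is tame.

\begin{lemma}\label{lem:nest}
Suppose that there is an $(R,w,a,b)$-ensemble for $\mathcal{K}$ with
\[
\lambda:=\lceil a(b+5+4\log w)\rceil<w.
\]
Let the clocks be restricted to a class of $\delta$-clocks in which
$\varphi^{-1}\circ\psi$ is always tame. Then for all $M,T\ge2$ and
$\varepsilon\in(0,1)$ there is a ZFD code with accuracy
$\varepsilon$ and length
\[
n\le CM^{\log R/\log(w/\lambda)}\log T,
\]
where $C$ depends only on $\delta$, $\varepsilon$ and the ensemble.
\end{lemma}

\begin{proof}
Put $\xi=\varepsilon/(2\rho)$ and $N=\lceil2\log T+1/\xi\rceil$. Let
$k$ be the least integer with
\begin{equation}\label{eq:k}
(w/\lambda)^k\ge GM/\xi.
\end{equation}
Then $n=NGR^k$ satisfies the stated bound.

Each user has $N$ \emph{blocks} $[uGR^k,uGR^k+R^k)$, $0\le u<N$.
These are its \emph{cells} of level $k$. Every cell $I=[x,x+R^j)$ of
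level $j\ge1$ draws a pattern $P_I$ from the ensemble, independently
for all cells and all users. Its children are the intervals
\[
[x+pR^{j-1},\,x+(p+1)R^{j-1}),\qquad p\in P_I,
\]
and they are cells of level $j-1$. The cells of level $0$ are the
pulses of the code word, so each block contains $w^k$ pulses. The
cells of level $j$ of a user start at distinct multiples of $GR^j$.
Hence Lemma \ref{lem:match} applies at every level.

Fix users $i$ and $i'$, possibly equal. Let $E_j(\theta)$ be the set
of pairs $(I,J)$ touching under $\theta$, where $I$ and $J$ are
cells of level $j$ of $i$ and $i'$, respectively. If $i=i'$, we omit
the pairs whose two cells lie in the same block. The parents of a
pair in $E_{j-1}(\theta)$ form a pair in $E_j(\theta)$. Put
$m_j=N\lambda^{k-j}$, and let $\mathcal{G}_j$ be the event that
\[
|E_l(\theta)|\le m_l\quad\text{for all tame $\theta$ and all }j\le l\le k.
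\]
The event $\mathcal{G}_k$ always holds. We claim that for
$1\le j\le k$ the probability that $\mathcal{G}_j$ holds and
$\mathcal{G}_{j-1}$ fails is at most $2^{-m_j}$.

Condition on the patterns of all cells above level $j$. They
determine the cells of level $j$ and the event $\mathcal{G}_j$, and
we assume that this event holds. We first count the sets
$E_j(\theta)$ that arise from tame warps. An order-preserving
matching is determined by its two projections, so there are at most
$4^N$ choices of $E_k$. Given $E_{l+1}$, the set $E_l$ consists of
at most $m_l$ out of at most $w^2m_{l+1}\le w^2m_l$ pairs of
children. This leaves at most $(\ee w^2)^{m_l}$ choices. Since
$\lambda\ge2$, the number of possible sets $E_j$ is at most
\begin{equation}\label{eq:count}
(4w^2)^{m_j+\dots+m_k}\le2^{(4+4\log w)m_j}.
\end{equation}

Fix one such set $E$. For every tame $\theta$ with $E_j(\theta)=E$,
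rescaling by $R^{j-1}$ shows that
\[
|E_{j-1}(\theta)|\le\sigma_E:=\sum_{(I,J)\in E}\ov(P_I,P_J).
\]
Draw an arc from $I$ to $J$ for each $(I,J)\in E$. If $i\ne i'$,
these arcs are disjoint. If $i=i'$, they describe an increasing
partial injection without fixed points. Such a map has no cycles, so
the arcs form disjoint directed paths. (For a pure shift, these
paths correspond to the classes of positions used in \cite{Gyori}.)
The pattern of the last cell of a path occurs in just one term of
$\sigma_E$, as the second argument. We average over it by
(\ref{eq:ens}), delete the last arc, and repeat. This gives
\[
\EXP{2^{\sigma_E/a}}\le2^{b|E|}\le2^{bm_j}.
\]
By Markov's inequality, $\sigma_E>\lambda m_j=m_{j-1}$ has
probability at most
\[
2^{(b-\lambda/a)m_j}\le2^{-(5+4\log w)m_j}.
\]
Together with (\ref{eq:count}) this proves the claim.

The $m_j$ are distinct integers not smaller than $N$, and
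$N\ge2\log T+2$. So the probability that $\mathcal{G}_0$ fails for
some pair of users is at most $T^22^{1-N}\le1/2$. We fix a code in
which
\begin{equation}\label{eq:good}
|E_0(\theta)|\le N\lambda^k
\end{equation}
for all $i,i'$ and all tame $\theta$.

Now take a schedule with output $Y$, and suppose that
$\varphi(\overline{A_i})\subseteq Y$. The window $\varphi([0,n))$
has length at most $\rho n$, and every transmission lasts at least
$n/\rho$. Hence every transmission that meets the window is active
at one of the $G$ instants $\varphi(0)+ln/\rho$, $0\le l<G$. There
are at most $GM$ such transmissions.

Every pulse $I$ of user $i$ touches, under
$\theta=\varphi^{-1}\circ\psi$, a pulse $J$ of one of these
transmissions $(i',\psi)$. By (\ref{eq:good}) and (\ref{eq:k}), the
corresponding sets $E_0(\theta)$ contain together at most
\begin{equation}\label{eq:hit}
GMN\lambda^k\le\xi Nw^k
\end{equation}
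pairs. The first $\lfloor\xi N\rfloor+1$ blocks contain more pulses
than this. So for one of their pulses $I$ the touching pair $(I,J)$
was omitted, which means that $i'=i$ and that $I$ and $J$ lie in the
same block. Thus the schedule contains a transmission $(i,\psi)$,
and $\varphi(s)=\psi(t)$ for some
\[
0\le s,t\le(\xi N+1)n/N\le2\xi n.
\]
Both $\varphi(s)-\varphi(0)$ and $\psi(t)-\psi(0)$ lie in
$[0,2\rho\xi n]$. Therefore
$|\varphi(0)-\psi(0)|\le2\rho\xi n=\varepsilon n$.
\end{proof}

It remains to find good ensembles. The first one has about
$\sqrt R$ pulses and logarithmic overlap. Call a warp
\emph{straight} if for some $f\in[1/\kappa,\kappa]$
\[
|\theta(t)-\theta(0)-ft|\le1\qquad(0\le t\le R).
\]

\begin{lemma}\label{lem:straight}
For every $w\ge2$ there is an $(R,w,1,b)$-ensemble for the straight
warps, with $R=Gw^2$ and $b=6G+2\log(GR)$. For fixed $G$ and
$w\to\infty$ it satisfies $\lambda<w$ and
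\begin{equation}\label{eq:exp}
\frac{\log R}{\log(w/\lambda)}=2+(2+o(1))\frac{\log\log w}{\log w}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P'=\{G(uw+x_u):0\le u<w\}$, where the $x_u$ are independent and
uniform on $\{0,\dots,w-1\}$. Fix a pattern $P$.

Let $\theta$ be a straight warp under which some pair of pulses
touches. Then $-\kappa R<\theta(0)<R$. Put $s=\lceil\theta(0)\rceil$
and $f'=\lceil fR\rceil/R\ge1/\kappa$. Each of $s$ and $f'$ has at
most $GR$ possible values, and
\[
|\theta(t)-s-f't|\le3\qquad(0\le t\le R).
\]
If the pulses at $p\in P$ and $p'\in P'$ touch, then
$|p-\theta(p')|\le\kappa$, and so
\[
|p-s-f'p'|\le\kappa+3\le2G.
\]
For given $p$, $s$ and $f'$ this confines $p'$ to an interval of
length $4G\kappa$, which contains at most $4\kappa+1\le4G$ multiples
of $G$. Let $D_{s,f'}$ be the set of all these multiples for all
$p\in P$. Then $|D_{s,f'}|\le4Gw$, and by Lemma \ref{lem:match}
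\[
\ov(P,P')\le\max_{s,f'}|P'\cap D_{s,f'}|.
\]
Each $|P'\cap D_{s,f'}|$ is a sum of $w$ independent indicators
whose means add up to at most $4G$. Hence
\[
\EXP{2^{\ov(P,P')}}\le(GR)^2\ee^{4G}\le2^b.
\]
For fixed $G$ we have $\lambda=8\log w+O(1)$, which gives
(\ref{eq:exp}).
\end{proof}

The second ensemble works for every drift. It rests on the fact that
a warp cannot turn a few large clusters into many small, well
separated ones.

\begin{lemma}\label{lem:comb}
Let $q\ge100$ be an integer and $v=q^q$. There is an ensemble for
the class of all warps with $R=G^3v^3$ and
$w/\lambda\ge\sqrt q/5\ge2$.
\end{lemma}

\begin{proof}
For $r=1,\dots,q$ define the \emph{comb}
\[
Q_r=\{G^2vx+Gy:\ 0\le x<q^r,\ 0\le y<q^{q-r}\},
\]
where $x$ and $y$ are integers. It has $v$ pulses, all within
$[0,G^2v^2)$. They form $q^r$ \emph{clusters}, one for each $x$, and
cluster $x$ lies in the interval of length $Gv$ starting at $G^2vx$.

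Lemma \ref{lem:match} applies both to these intervals and to the
pulses. Let $r<r'$. Between translates of $Q_r$ and $Q_{r'}$, taken
in either order, at most $q^r$ pairs of clusters touch. Each such
pair contains at most $q^{q-r'}$ touching pairs of pulses. So
different combs have at most $v/q$ touching pairs of pulses, while
equal combs have at most $v$.

Choose labels $r_0,\dots,r_{v-1}$ independently and uniformly from
$\{1,\dots,q\}$, and put
\[
P'=\bigcup_{u=0}^{v-1}\left(G^3v^2u+Q_{r_u}\right).
\]
This is a pattern with $w=v^2$. Let $P$ be a fixed pattern of this
form, and let $\tau$ be the length of a longest common subsequence
of the two label sequences. By Lemma \ref{lem:match} the touching
combs form an order-preserving matching. At most $\tau$ of its pairs
have equal labels, so
\[
\ov(P,P')\le v^2/q+v\tau.
\]
There are at least $2^\tau$ pairs of index sets on which the two
label sequences read the same word. A given pair of index sets of
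size $t$ has this property with probability $q^{-t}$. Hence
\[
\EXP{2^\tau}\le\sum_{t=0}^v\binom vt^2q^{-t}
\le\left(1+q^{-1/2}\right)^{2v}\le2^{3v/\sqrt q}.
\]
So (\ref{eq:ens}) holds with $a=v$ and $b=4v/\sqrt q$. Since
$6+8\log v\le v/\sqrt q$, we get $\lambda\le5v^2/\sqrt q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
Note that $n_\delta(T,M)$ is nondecreasing in $\delta$. Throughout
the proof $M$ is large in terms of $\delta$ and $\varepsilon$, and
$h=\lfloor M/2\rfloor$.

\emph{Lower bound, small drift.} Let $\delta\le2^{-11}$, so that
$L\ge11$. Put
\[
d=\left\lfloor\frac{\log M}{10L}\right\rfloor,\qquad
m=2^d\left\lfloor\frac h2\right\rfloor,\qquad B=hm.
\]
Then $B\le M^3$, $\log M\le20Ld$ and $\log\rho\ge\delta$. In Lemma
\ref{lem:cube} we therefore have $Z\le1+60Ld/\delta$, and
\[
\frac{\ee(Z+d)}{d}\le\ee\left(2+\frac{60L}\delta\right)
\le\frac{170L}{\delta}\le\frac1{\delta^2}.
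\]
Thus $F\le2^{2Ld}\le M^{1/5}$. Also $6^d\le M^{1/20}$, so
$6^dF\le M^{1/4}\le h/2$.

Given at most $m$ elements of $\{0,\dots,B-1\}$, remove sets of size
$2^d$ by Lemma \ref{lem:cube} until fewer than $6^dF$ elements
remain. Split the rest into singletons. This gives at most
$m/2^d+h/2\le h$ parts, whose types belong to a fixed set of at most
$F+1$ words. Condition (\ref{eq:few}) holds for large $M$. Since
$B\ge M^{2+1/(10L)}/20$, Lemma \ref{lem:reduce} yields
\[
n_\delta(T,M)\ge\frac{M^{2+1/(10L)}}{40\log M}\log T
\ge M^{2+1/(11L)}\log T.
\]
By monotonicity, the exponent $2+1/121$ is valid for all
$\delta\ge2^{-11}$.

\emph{Lower bound, large drift.} Let $\delta\ge1$. By monotonicity
we may round $\rho$ down to an integer. Apply Lemma \ref{lem:tree}
with $k=\lfloor\log M/(5\log\Lambda)\rfloor$, and put $B=\rho^k$.
Then $\Lambda^k\le M^{1/5}$, so for large $M$ there are at most $h$
parts and (\ref{eq:few}) holds. Since
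$B\ge M^{\log\rho/(5\log\Lambda)}/\rho$, Lemma \ref{lem:reduce}
gives the exponent
\[
\frac{\log\rho}{6\log\Lambda}=
\left(\frac16+o(1)\right)\frac{\log\delta}{\log\log\delta}
\qquad(\delta\to\infty).
\]
We let $\alpha(\delta)$ be the larger of this exponent and
$2+1/121$.

\emph{Upper bound, arbitrary drift.} Lemmas \ref{lem:nest} and
\ref{lem:comb} give ZFD codes of length at most $CM^\gamma\log T$,
where
\[
\gamma=\frac{3\log G+3q\log q}{\log(\sqrt q/5)}.
\]
The choice $q=100$ gives a finite exponent for every $\delta$. For
large $\delta$ take $q=\lfloor\log\delta/\log\log\delta\rfloor$.
Then $q\log q\le\log\delta$ and $\log G=(2+o(1))\log\delta$, so
$\gamma\le(18+o(1))\log\delta/\log\log\delta$. The exponent
$\beta(\delta)=\gamma+1$ absorbs the constant $C$.

\emph{Upper bound, small drift.} For small $\delta$ we have
$\kappa\le1+3\delta\le2$ and $G=3$. Take
$w=\lfloor1/(3\sqrt\delta)\rfloor$ in Lemma \ref{lem:straight}. Then
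$(\kappa-1)R\le9\delta w^2\le1$. So every warp is straight with
$f=1$, and hence every warp is tame. Since $\log w=L/2+O(1)$, Lemma
\ref{lem:nest} and (\ref{eq:exp}) give the exponent
$2+(4+o(1))(\log L)/L$. Adding $1/L$ to it absorbs the constant $C$.
\end{proof}

The bounds of Theorem \ref{thm:drift} also hold for protocol
sequences on the collision channel without feedback \cite{MM,ZSW},
when the clocks drift. There a pulse is a packet, and we require
that every transmission of every schedule have a packet that
overlaps no other packet. This requirement implies ($*$), so the
lower bound applies. By (\ref{eq:hit}), our codes lose at most a
fraction $\xi$ of the packets of any transmission.

\section{Asynchronous access with limited wander}

Between pure shifts and arbitrary drift lie the clocks that have an
unknown but constant mean rate, and wander around it. Let
$\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. A
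\emph{$(\delta,\omega)$-clock} is a $\delta$-clock $\varphi$ for
which there is a number $f_\varphi\in[1/\rho,\rho]$ with
\[
|\varphi(t)-\varphi(s)-f_\varphi(t-s)|\le\omega(t-s)\qquad(s<t).
\]
Let $n_{\delta,\omega}(T,M)$ be the minimum length of a signature
code for these clocks. The case $\omega=0$ describes shifts and
frequency offsets. A constant $\omega$ adds bounded jitter, and
$\omega(t)=\delta t$ gives the model of Section \ref{sec:drift}.

\begin{theorem}\label{thm:wander}
Fix $\delta>0$ and a concave nondecreasing $\omega\ge0$. If
$\omega(t)/t\to0$ as $t\to\infty$, then
\[
n_{\delta,\omega}(T,M)=M^{2+o(1)}\log T
\]
as $M\to\infty$, uniformly in $T\ge M^2$, and this length is
attained by ZFD codes of any fixed accuracy
$\varepsilon\in(0,1)$. Otherwise there is a $c>0$ such that
\[
n_{\delta,\omega}(T,M)\ge M^{2+c}\log T
\]
for all large $M$ and all $T\ge M^2$.
\end{theorem}

\begin{proof}
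By concavity, $\omega(t)/t$ is nonincreasing. Let $\mu$ be its
limit. If $\mu>0$, put $\delta'=\min\{\delta,\mu\}$. Every
$\delta'$-clock is a $(\delta,\omega)$-clock with $f_\varphi=1$.
Hence $n_{\delta,\omega}\ge n_{\delta'}$, and Theorem
\ref{thm:drift} applies.

Let $\mu=0$. The identity is a $(\delta,\omega)$-clock, so the lower
bound follows from Theorem \ref{thm:syn}. For the upper bound fix
$\eta>0$. By (\ref{eq:exp}) we can choose $w$ in Lemma
\ref{lem:straight} so that $\lambda<w$ and
$\log R/\log(w/\lambda)\le2+\eta$. Then choose an integer $H\ge1$
such that
\begin{equation}\label{eq:H}
2\rho\,\omega(\kappa Ru)\le u\qquad\text{for all }u\ge H.
\end{equation}

Let $\varphi,\psi$ be $(\delta,\omega)$-clocks and
$\theta=\varphi^{-1}\circ\psi$. For $s<t$ put
$\Delta=\theta(t)-\theta(s)\le\kappa(t-s)$. The increment of
$\varphi$ on $[\theta(s),\theta(t)]$ equals the increment of $\psi$
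on $[s,t]$, so
\[
|f_\varphi\Delta-f_\psi(t-s)|\le\omega(\Delta)+\omega(t-s).
\]
With $f=f_\psi/f_\varphi\in[1/\kappa,\kappa]$ this gives
\begin{equation}\label{eq:rel}
|\theta(t)-\theta(s)-f(t-s)|\le2\rho\,\omega(\kappa(t-s)).
\end{equation}

We repeat every bit of the code $H$ times. If time is measured in
units of $H$ slots, this amounts to using the original code with the
$\delta$-clocks $\varphi_H(t)=\varphi(Ht)/H$. We have
$\varphi_H^{-1}\circ\psi_H(t)=\theta(Ht)/H$. Every rescaling of this
warp has the form
\[
t\mapsto\bigl(\theta(y+ut)-x\bigr)/u,\qquad u=HR^j\ge H,
\]
and it is straight by (\ref{eq:rel}) and (\ref{eq:H}). Thus
$\varphi_H^{-1}\circ\psi_H$ is tame. Lemma \ref{lem:nest} now gives
a ZFD code with accuracy $\varepsilon$, whose length after the
repetition is at most $HCM^{2+\eta}\log T$. The constants $H$ and
$C$ do not depend on $M$ or $T$, and $\eta>0$ was arbitrary.
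\end{proof}

\section{Conclusions}

For zero-error signature coding with $T\ge M^2$ users and large $M$,
the cost of asynchrony depends on how fast timing errors can
accumulate. Shifts, bounded frequency offsets and sublinear wander
leave the exponent of $M$ at $2$. Any fixed positive worst-case
drift raises it strictly above $2$, but nested codes keep it finite.

These results are asymptotic, and our threshold $M_0(\delta)$ is
very large when $\delta$ is small. We have not proved that the lower
and upper exponents can be taken equal. For small drift their excess
over $2$ lies between constant multiples of $1/L$ and $(\log L)/L$,
where $L=\log(1/\delta)$, and closing this gap remains open.

\end{document}
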